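# Clustering Ensemble on Search Spaces of Nearly Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consensus of a clustering ensemble is often defined as a median partition. Vega-Pons and Avesani showed that, for a family of measures containing the lattice metric, the search for medians can be confined to the partitions coarser than the majority rule. That prune has no size guarantee: it can leave the whole space even when the median is one split away from every input. We give a prune with a nearly optimal guarantee. If the average lattice distance from a median to the ensemble is at most $k$, we construct a subset of their space that contains all medians and has at most $k^{(2+o(1))k}$ elements, whatever the numbers of objects and partitions. The construction takes $k^{(2+o(1))k}$ times polynomial time, and the constant 2 cannot be lowered. The result covers every metric in their family and has a version for every rational quota. We also prove that the median problem for the lattice metric is NP-hard with only three partitions.

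**Keywords:** Clustering ensemble, median partition, lattice metric, search space reduction, fixed-parameter algorithm.

## 1 Introduction

Several clusterings of one dataset rarely agree, and a clustering ensemble method replaces them by a single consensus. The median partition defines this consensus through an explicit optimization problem, so it can be studied independently of any algorithm.

Let $X$ be a set of $n$ objects, $\mathbb P_X$ the set of its partitions, and $\mathbb P=(P_1,\dots,P_m)$ an ensemble of partitions, with repetitions allowed. For a dissimilarity $d$, the set of *medians* is

$$\mathcal M_{\mathbb P}=\arg\min_{P\in\mathbb P_X}SoD(P),\qquad SoD(P)=\sum_{i=1}^m d(P,P_i).\tag{1}$$

The size of $\mathbb P_X$ is the Bell number $B_n$. A *prune* replaces $\mathbb P_X$ by a subset that still contains $\mathcal M_{\mathbb P}$.

The simplest prune contracts the objects that are together in every input [2]. Vega-Pons and Avesani [1] proved that, for the measures they call *m-atomic*, one may contract the objects that are together in a majority of the inputs. They showed that the *lattice metric*, which counts the merges and splits needed to turn one partition into another, is such a measure. For this metric, the majority bound also follows from a theorem of Leclerc on semimodular lattices [3]. Later work on those lattices, surveyed in [4], studies when medians are also bounded from above in the lattice order. These results locate the medians, but do not bound how many candidates remain.

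More is known for the Mirkin distance, which counts disagreeing pairs. Its median problem is NP-hard [5], but is fixed-parameter tractable in the average distance between the inputs [6]. It can also be solved in time $O(4.24^kk^3+mn^2)$, where $k$ is the average distance from a median to the inputs [7]. Those results use the fact that a small Mirkin distance involves few objects. In the lattice metric, one split can involve all objects, and a partition can have $2^{n-1}-1$ neighbours. We know of no earlier fixed-parameter algorithm or hardness proof for this metric.

In this paper we bound the search space by the disagreement alone. If $\min SoD\le km$ for an integer $k\ge4$, we construct a subset of the majority space that contains all medians and has size at most

$$k^{2k}(\log k)^{O(k)}=B_{2k+1}^{\,1+o(1)}.$$

Some such ensembles have $B_{2k+1}$ medians, so no prune can improve this guarantee by more than a factor $(\log k)^{O(k)}$. We also obtain a polynomial-time contraction that is always at least as strong as the majority rule. It can leave one candidate where the majority rule leaves $B_n$.

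We relax partitions to vector subspaces, and use the relaxation to select, adaptively, $O(k)$ objects that identify a given median. Several ingredients have precedents. The good behaviour of medians in modular lattices goes back to Barthélemy [8], and a linear relaxation was used for genome medians in [9]. Fixing part of a solution from a relaxation is in the spirit of Nemhauser and Trotter [10]. We solve our relaxation with the algorithm of Ivanyos, Qiao and Subrahmanyam [11].

Section 2 gives the background. Section 3 develops the prunes and proves the main theorem. Section 4 compares them with the majority rule and proves the lower bounds, and Section 5 concludes.

## 2 Partition Lattice

We write $P\preceq P'$ if every cluster of $P$ lies in a cluster of $P'$, and then call $P'$ *coarser* than $P$. The meet and join of this order are $\wedge$ and $\vee$, and $|P|$ is the number of clusters of $P$. The *atom* $P_{xy}$ has $\{x,y\}$ as its only non-singleton cluster.

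The *quota rule* $c_q(\mathbb P)$ is the join of the atoms $P_{xy}$ for which $x$ and $y$ are together in more than $qm$ inputs. The majority rule is $c_{1/2}(\mathbb P)$, and the reduced space of [1] is

$$\mathbb M_X=\{P\in\mathbb P_X: c_{1/2}(\mathbb P)\preceq P\}.$$

For a partition $P$ of a finite set, let $V(P)$ be the space of $\mathbb F_2$-valued functions on that set that are constant on each cluster. Then

$$\dim V(P)=|P|,\qquad V(P\vee P')=V(P)\cap V(P'),\qquad P\preceq P'\iff V(P')\subseteq V(P).\tag{2}$$

Conversely, a space $W$ of functions defines a partition $\Pi(W)$, in which $x$ and $y$ are together when $w(x)=w(y)$ for all $w\in W$. We have $W\subseteq V(P)$ if and only if $P\preceq\Pi(W)$. In particular, $W\subseteq V(\Pi(W))$.

*Example 1.* Let $P=\{\{1,2\},\{3,4\}\}$ and $P'=\{\{1,3\},\{2,4\}\}$. The space $W=V(P)+V(P')$ has dimension 3, while $\Pi(W)$ has four clusters. So $W$ does not represent a partition.

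We use the following result. Another algorithm for the same task is given in [12].

**Fact 1** ([11, Corollary 1.7 of the arXiv version]). *Given square matrices $M_1,\dots,M_h$ over $\mathbb F_2$, a subspace $U$ maximizing the deficiency $\dim U-\dim\sum_jM_jU$ can be found in deterministic polynomial time.*

Rectangular matrices reduce to this case by adding zero rows or columns.

## 3 Methods

Fix a rational $q\in(0,1)$ and put

$$\alpha=\frac1{2q},\qquad\beta=\frac1{2(1-q)},\qquad\theta=\min(q,1-q).$$

Hidden constants depend only on $q$, and logarithms are binary.

**Definition 1.** *The $q$-lattice dissimilarity is*
$$\delta_q(P,P')=\alpha\,(|P|-|P\vee P'|)+\beta\,(|P'|-|P\vee P'|).$$
*The lattice metric is $\delta=\delta_{1/2}$.*

For $q\ne1/2$, merges and splits have different costs. A reader interested only in the lattice metric can take $\alpha=\beta=1$.

We state the definition from [1] with a single constant $c$.

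**Definition 2.** *A dissimilarity $d$ is m-atomic with constant $c>0$ if, for all $P,P'$ and all atoms $P_{xy}\npreceq P$, the difference $d(P\vee P_{xy},P')-d(P,P')$ is at most $-c$ when $P_{xy}\preceq P'$, and at most $c$ otherwise.*

Among metrics, nothing is lost by studying $\delta$.

**Proposition 1.** *If a metric $d$ is m-atomic with constant $c$, then $d=c\,\delta$.*

*Proof.* Let $J=P\vee P'$. We can climb from $P$ to $J$ by joining $|P|-|J|$ atoms below $P'$. Hence
$$d(P,P')\ge d(J,P')+c(|P|-|J|).$$
The same inequality for the pair $(P',J)$ gives $d(P',J)\ge c(|P'|-|J|)$. By symmetry of $d$, we get $d\ge c\delta$.

Climbing from $P$ to $J$ with second argument $P$ gives $d(J,P)\le c(|P|-|J|)$. Likewise $d(J,P')\le c(|P'|-|J|)$, and the triangle inequality gives $d\le c\delta$. □

From now on, $SoD$ and medians refer to $\delta_q$. Since $\alpha/(\alpha+\beta)=1-q$, the medians are the minimizers of

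$$(1-q)m|P|-\sum_{i=1}^m|P\vee P_i|.\tag{3}$$

### 3.1 Prune based on Stable Sets

**Definition 3.** *A set of objects is stable if it is a cluster of more than $(1-\theta)m$ inputs.*

Part (i) below adapts the merging argument of [1, 3].

**Proposition 2.** *Let $P$ be a median.*

- *(i) If $x,y$ are together in $P\vee P_i$ for more than $qm$ indices $i$, then they are together in $P$. In particular, $c_q(\mathbb P)\preceq P$.*
- *(ii) Every stable set is a cluster of $P$.*
- *(iii) If $SoD(P)\le km$, then $P$ has at most $4k/\theta$ other clusters.*

*Proof.* (i) Otherwise, merge the clusters of $x$ and $y$. This lowers $|P|$ by one. It lowers $|P\vee P_i|$ by one for fewer than $(1-q)m$ indices and leaves the other joins unchanged. So (3) decreases, a contradiction.

(ii) By (i), a stable set $C$ lies in a cluster $C'$ of $P$. If $C\ne C'$, split $C'$ into $C$ and $C'\setminus C$. No $|P\vee P_i|$ decreases. Whenever $C\in P_i$, the set $C$ becomes a new cluster of the join, so $|P\vee P_i|$ increases. This happens for more than $(1-q)m$ indices, and again (3) decreases.

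(iii) Consider a cluster of $P\vee P_i$ made of $a$ clusters of $P$ and $b$ clusters of $P_i$. It contributes $a+b-2$ to $\delta(P,P_i)$. Either $a=b=1$ and it is a common cluster, or $a\le2(a+b-2)$. Thus the number of clusters of $P$ that are not clusters of $P_i$ is at most $2\delta(P,P_i)\le4\delta_q(P,P_i)$. The sum over $i$ is at most $4km$, and it counts every non-stable cluster at least $\theta m$ times. □

Let $Z$ be the set of objects in no stable set. If $Z=\emptyset$, the stable sets form the only median and we return it, so assume $Z\ne\emptyset$. We identify each partition of $Z$ with the partition of $X$ obtained by adding the stable sets. By Proposition 2, every median has this form, and each cluster of $c_q(\mathbb P)$ lies in $Z$ or in a stable set.

A median now has $O(k)$ unknown clusters, but $Z$ can still be arbitrarily large.

### 3.2 Prune based on a Subspace Relaxation

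Let $E$ be the space of functions on $Z$ that are constant on the clusters of $c_q(\mathbb P)$ contained in $Z$. Extend these functions by zero to $X$. Let $L$ be the span of the indicator functions of the stable sets. Write $V_i=V(P_i)$, and $\widehat W=L\oplus W$ for a subspace $W\subseteq E$.

**Definition 4.** *The relaxed cost of a subspace $W\subseteq E$ is*
$$f(W)=\frac1m\sum_{i=1}^m\Big[\alpha\big(\dim\widehat W-\dim(\widehat W\cap V_i)\big)+\beta\big(\dim V_i-\dim(\widehat W\cap V_i)\big)\Big].$$

By (2), $f(V(Q))=SoD(Q)/m$ for every partition $Q$ of $Z$ with $V(Q)\subseteq E$. This includes all medians.

**Proposition 3.** *For subspaces $Y,W$ of $E$:*

- *(i) $f(Y\cap W)+f(Y+W)\le f(Y)+f(W)$.*
- *(ii) If $Y\subseteq W$, then $f(Y)\le f(W)+\beta(\dim W-\dim Y)$.*
- *(iii) $\dim W-\dim Y\le2qf(W)+2(1-q)f(Y)$.*

*Proof.* (i) The map $W\mapsto\widehat W$ preserves sums and intersections, and dimension satisfies (i) with equality. Moreover,
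$$(\widehat Y\cap V_i)+(\widehat W\cap V_i)\subseteq(\widehat Y+\widehat W)\cap V_i.$$
So $\dim(\widehat W\cap V_i)$ satisfies the reverse of (i), and it has a negative coefficient in $f$.

(ii) Put $D=\dim W-\dim Y$. Passing from $W$ to $Y$ lowers each intersection dimension by at most $D$. Hence $f(Y)-f(W)\le-\alpha D+(\alpha+\beta)D$.

(iii) For every $i$,
$$\dim\widehat W-\dim\widehat Y\le\big(\dim\widehat W-\dim(\widehat W\cap V_i)\big)+\big(\dim V_i-\dim(\widehat Y\cap V_i)\big).$$
The averages of the two terms on the right are at most $f(W)/\alpha$ and $f(Y)/\beta$. □

We bias the relaxation slightly towards larger subspaces. Let $\ell\ge4$ be an integer, $\varepsilon=1/\ell$, and $f_\varepsilon(W)=f(W)-\varepsilon\dim W$.

**Proposition 4.** *Given a subspace $S\subseteq E$, a minimizer $W$ of $f_\varepsilon$ subject to $S\subseteq W\subseteq E$ can be computed in time polynomial in $n,m,\ell$. For every subspace $U\subseteq E$, it satisfies*

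$$f_\varepsilon(U\cap W)\le f_\varepsilon(U),\tag{4}$$

$$f_\varepsilon(U+W)\le f_\varepsilon(U)\quad\text{if }S\subseteq U.\tag{5}$$

*Proof.* Proposition 3(i) also holds for $f_\varepsilon$. Since $U+W$ is feasible, $f_\varepsilon(U+W)\ge f_\varepsilon(W)$, which gives (4). If $S\subseteq U$, then $U\cap W$ is feasible, which gives (5).

For the computation, put $G=\widehat E/\widehat S$ and $G_i=G\cap\big((V_i+\widehat S)/\widehat S\big)$. Feasible subspaces $W$ correspond to subspaces $H=\widehat W/\widehat S$ of $G$. By the modular law,
$$\dim(\widehat W\cap V_i)=\dim(\widehat S\cap V_i)+\dim(H\cap G_i).$$
After clearing denominators, we must therefore maximize
$$\psi(H)=a\sum_i\dim(H\cap G_i)-b\dim H,$$
where $a,b=O(m\ell)$ are integers. They are positive because $\alpha>\varepsilon$.

We represent these weights by copies, a standard device for quiver representations (see [13]). Consider the $mab$ linear maps $\bigoplus_iG_i^{\,a}\to G^b$ that project onto one summand of the source and include it in one summand of the target.

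For a subspace $U$ of the source, let $H_U\subseteq G$ be the sum of its projections. The images of $U$ span $H_U^b$, and $U\subseteq\bigoplus_i(H_U\cap G_i)^a$. So the deficiency of $U$ is at most $\psi(H_U)$. Conversely, for every $H$, the subspace $\bigoplus_i(H\cap G_i)^a$ has deficiency at least $\psi(H)$. Thus the subspace $U$ from Fact 1 yields a maximizer $H_U$. □

Let $\operatorname{ext}(S)$ denote the minimizer returned when this algorithm is run on the reduced echelon basis of $S$. It is a well-defined function of $S$.

**Proposition 5.** *Start with $R=\{Z\}$, and replace $R$ by $\Pi(\operatorname{ext}(V(R)))$ until it no longer changes. This takes at most $n$ steps, and the final partition satisfies $c_q(\mathbb P)\preceq R\preceq P$ for every median $P$.*

*Proof.* Each step refines $R$ and preserves $V(R)\subseteq E$. This gives the number of steps and $c_q(\mathbb P)\preceq R$. At the end, $\operatorname{ext}(V(R))=V(R)$. For a median $P$, (2) and (4) give
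$$f(V(P\vee R))\le f(V(P))-\varepsilon\,(|P|-|P\vee R|).$$
Optimality of $P$ forces $P\vee R=P$. □

With $\ell=4$, this is a polynomial-time prune of the same kind as in [1]: each cluster of $R$ can be replaced by one object.

### 3.3 Prune based on Adaptive Probes

Section 4.2 shows that no contraction can reach the size we want. We therefore describe each median by a short code. For an integer $k\ge4$, set

$$\ell=\max(4,\lceil\log k\rceil),\qquad r=\Big\lfloor\frac{2k}{1-2\varepsilon}\Big\rfloor,\qquad N=\lfloor4k/\theta\rfloor+r.$$

Let $T$ be the least integer with $(1+\varepsilon/\beta)^T>r$. Then

$$r\le2k+8k/\log k,\qquad N=O(k),\qquad T=O(\log^2k).\tag{6}$$

Fix a median $P$, viewed as a partition of $Z$, and put $V=V(P)$. Starting from $W_{-1}=0$ and $Q_{-1}=\{Z\}$, define

$$W_t=\operatorname{ext}\big(W_{t-1}+V(Q_{t-1})\big),\qquad Q_t=\Pi(V\cap W_t)\qquad(0\le t\le T).\tag{7}$$

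The spaces $W_t$ increase, so $Q_0\succeq Q_1\succeq\dots\succeq Q_T\succeq P$. The next proposition shows that this process reaches $P$, and that all its rounds share one budget of about $2k$ dimensions.

**Proposition 6.** *If $SoD(P)\le km$, then $V\subseteq W_T$, $Q_T=P$, and*
$$\dim W_T-\dim(V\cap W_0)\le r.$$

*Proof.* Put
$$Y_t=V\cap W_t,\qquad\sigma_t=\dim V-\dim Y_t,\qquad\rho=\dim(V+W_T)-\dim V.$$
By (4),
$$f(Y_t)\le f(V)-\varepsilon\sigma_t.\tag{8}$$

Since $V(Q_{t-1})\subseteq V$, inequality (5) applies in round $t$ with $U=V+W_{t-1}$. It gives $f_\varepsilon(V+W_t)\le f_\varepsilon(V+W_{t-1})$. Chaining these inequalities yields
$$f(V+W_T)\le f(V)+\varepsilon\rho\le k+\varepsilon\rho.$$
Apply Proposition 3(iii) to $Y_0$ and $V+W_T$. Using (8), we obtain
$$\rho+\sigma_0\le2q(k+\varepsilon\rho)+2(1-q)k\le2k+2\varepsilon(\rho+\sigma_0).$$
Hence $\rho+\sigma_0\le r$.

For $t\ge1$ we have $Y_{t-1}\subseteq V(Q_{t-1})\subseteq Y_t$. Optimality of $P$ among partitions, Proposition 3(ii) and (8) give
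$$f(V)\le f(V(Q_{t-1}))\le f(Y_t)+\beta(\sigma_{t-1}-\sigma_t)\le f(V)-\varepsilon\sigma_t+\beta(\sigma_{t-1}-\sigma_t).$$
Thus $\sigma_t\le\sigma_{t-1}/(1+\varepsilon/\beta)$. Since $\sigma_0\le r$, the choice of $T$ forces $\sigma_T=0$. Therefore $V\subseteq W_T$ and $Q_T=P$. The difference of dimensions in the statement is then $\rho+\sigma_0$. □

Sequence (7) depends on the unknown median. We now show that little information is needed to reproduce it.

**Definition 5.** *A code is a chain $\kappa_0\succeq\kappa_1\succeq\dots\succeq\kappa_T$ of partitions of $\{1,\dots,N\}$ with $N-|\kappa_0|\le r$.*

The *decoder* keeps a list $z_1,z_2,\dots$ of objects of $Z$, called *probes*. The list starts empty and is retained between rounds. Fix an order on $Z$, and put $W_{-1}=0$ and $Q_{-1}=\{Z\}$. For $t=0,\dots,T$, do the following.

1. Compute $W_t=\operatorname{ext}(W_{t-1}+V(Q_{t-1}))$.
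2. Let $W'$ consist of the $w\in W_t$ such that $w(z_u)=w(z_v)$ for all current probes whose indices $u,v$ are together in $\kappa_T$. If some cluster of $\Pi(W')$ contains no probe, append the first object lying in such a cluster and repeat this step. Reject the code if the list becomes longer than $N$.
3. Label each cluster of $\Pi(W')$ by the least index of a probe in it. Merge the clusters whose labels are together in $\kappa_t$, and call the result $Q_t$.

The output is $Q_T$. Since $W'\subseteq E$, we always have $V(Q_t)\subseteq E$. So the decoder is well defined, and its output is coarser than $c_q(\mathbb P)$. It runs in time polynomial in $n,m,k$.

**Proposition 7.** *Every median $P$ with $SoD(P)\le km$ is the output of some code.*

*Proof.* Take $W_t$ and $Q_t$ from (7). Generate probes by running step 2 for $t=0,\dots,T$, with no length limit, imposing $w(z_u)=w(z_v)$ whenever $z_u,z_v$ are together in $P$. The probes are distinct, so this terminates. Let $j$ be their final number.

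Throughout round $t$ we have $V\cap W_t\subseteq W'$, and therefore
$$\Pi(W')\preceq Q_t.\tag{9}$$
So at the end of that round, every cluster of $Q_t$ contains a probe.

Call a probe $z_v$ *repeated* if some earlier probe $z_u$ lies in the same cluster of $P$. For each repeated probe, choose such a $u$ and define the linear functional $\varphi_v(w)=w(z_v)-w(z_u)$ on $W_T$.

Just before $z_v$ was appended, $\Pi(W')$ separated it from $z_u$. Thus $\varphi_v$ was nonzero on that space $W'\subseteq W_T$, whereas all earlier functionals vanished on it. The functionals are therefore linearly independent. They all vanish on $V$, so there are at most $\dim W_T-\dim V$ of them.

Exactly $|P|=\dim V$ probes are not repeated, so $j\le\dim W_T$. By Propositions 6 and 2(iii), $\dim W_T\le r+|P|\le N$.

Define $\kappa_t$ by putting $u,v\le j$ together when $z_u,z_v$ are together in $Q_t$. Make the remaining indices singletons. These partitions form a chain, and Proposition 6 gives
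$$N-|\kappa_0|=j-|Q_0|\le\dim W_T-\dim(V\cap W_0)\le r.$$
So the chain is a code.

We check by induction on $t$ that the decoder reproduces (7) on this code. Step 1 gives the same $W_t$. Step 2 selects the same probes, because $Q_T=P$. By (9), each cluster of $\Pi(W')$ lies in the cluster of $Q_t$ containing its labelling probe, so step 3 gives $Q_t$. The output is $Q_T=P$. □

**Theorem 1.** *Fix a rational $q\in(0,1)$. Given $\mathbb P$ and an integer $k\ge4$, a deterministic algorithm lists, in time $k^{2k}(\log k)^{O(k)}(nm)^{O(1)}$, a set $\mathbb K_X$ of partitions such that:*

- *(i) $|\mathbb K_X|\le k^{2k}(\log k)^{O(k)}$.*
- *(ii) Every element of $\mathbb K_X$ is coarser than $c_q(\mathbb P)$. For the lattice metric, $\mathbb K_X\subseteq\mathbb M_X$.*
- *(iii) If $\min SoD\le km$, then $\mathcal M_{\mathbb P}\subseteq\mathbb K_X$.*

*Proof.* Let $\mathbb K_X$ be the set of outputs of the decoder. We have already observed (ii), and (iii) is Proposition 7. It remains to count and list the codes.

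Given a code, choose a forest whose components are the clusters of $\kappa_T$. Extend it successively to forests for $\kappa_{T-1},\dots,\kappa_0$, labelling each edge with the index at which it first appears. The final labelled forest determines the code and has $N-|\kappa_0|\le r$ edges.

Root each tree. The forest is then described by its set of non-roots, together with a parent and a label for each non-root. By (6), the number of descriptions is at most
$$2^N\big(N(T+1)\big)^r\le k^{2k}(\log k)^{O(k)},$$
where we used $k^{8k/\log k}=2^{8k}$. We list these descriptions, discard those that are not forests, and decode the rest. □

**Corollary 1.** *For $\delta_q$, all medians can be found in time $k^{(2+o(1))k}(nm)^{O(1)}$, where $k=\max(4,\lceil\min SoD/m\rceil)$ need not be known in advance. The same holds for every m-atomic metric, with distances measured in units of its constant $c$.*

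*Proof.* Try $k=4,5,\dots$ until $\mathbb K_X$ contains a partition with $SoD\le km$. By Theorem 1(iii), this first happens at the stated value, and the best elements of $\mathbb K_X$ are then exactly the medians. The last claim follows from Proposition 1. □

In particular, the problem is polynomial when $k=O(\log n/\log\log n)$. For the lattice metric, this includes all ensembles whose inputs have $O(\log n/\log\log n)$ clusters, because $\delta(\{X\},P_i)=|P_i|-1$.

## 4 Worst-Case Results and Discussion

Unless stated otherwise, this section concerns the lattice metric.

### 4.1 Analysis increasing the number of objects

*Example 2.* Let $X=\mathbb F_2^h$ with $h\ge3$. For each nonzero $u\in X$, split $X$ into two clusters according to the value of $\langle u,x\rangle$. This gives $m=n-1$ inputs, each at distance 1 from $\{X\}$.

Two distinct objects are together in $n/2-1<m/2$ inputs. The majority rule therefore contracts nothing, and $|\mathbb M_X|=B_n$. Theorem 1 applies with $k=4$ and leaves a bounded number of candidates.

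Proposition 5 even solves this instance. There are no stable sets. A space $W$ of dimension $j+1$ that contains the constants contains at most $2^{\min(j,h)}-1\le mj/h$ nonzero linear functions. For $j\ge1$, it follows that
$$f(W)-f(V(\{X\}))\ge j-2j/h\ge j/3>\varepsilon j.$$
Hence $R=\{X\}$, and one candidate remains.

### 4.2 Analysis increasing the average dissimilarity

**Proposition 8.** *For every rational $q\in(0,1)$ and integer $k\ge4$, there is an ensemble with $\min SoD=km$ under $\delta_q$ whose number of medians is*
$$B_{2k+1}\ge k^{2k}(\log k)^{-O(k)}.$$

*Proof.* Take $n=2k+1$, and choose $m$ so that $qm$ is an integer. Use $qm$ copies of $\{X\}$ and $(1-q)m$ copies of the partition into singletons. Every partition $P$ satisfies
$$SoD(P)/m=q\alpha(|P|-1)+(1-q)\beta(n-|P|)=k,$$
so every partition is a median.

Placing $j$ fixed objects in different clusters and distributing the others among them shows that $B_{2k+1}\ge j^{2k+1-j}$. Take $j=\lceil k/\log k\rceil$. □

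Thus Theorem 1(i) is optimal up to a factor $(\log k)^{O(k)}$, even among prunes with unlimited running time. Contractions alone cannot come close.

*Example 3.* Let $X$ be a $(k+1)\times(k+1)$ grid, and let the ensemble consist of its partitions into rows and into columns. Their distance is $2k$, so by the triangle inequality both are medians, with average distance $k$. Their meet consists of singletons. Hence the only space of the form $\{P:R\preceq P\}$ that contains all medians is $\mathbb P_X$, which has $B_{(k+1)^2}=k^{\Theta(k^2)}$ elements.

### 4.3 Analysis with three partitions

Proposition 8 does not exclude a polynomial algorithm for finding a single median. With two inputs, either input is a median. With three, the problem is already hard.

**Theorem 2.** *Computing a median of three partitions under the lattice metric is NP-hard.*

*Proof.* We reduce from the NP-hard problem of computing the maximum number $\nu$ of vertex-disjoint directed cycles in a digraph (see [14]).

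First, repeatedly delete nodes of indegree or outdegree zero, and then double every arc. Replace each node by a binary tree collecting its incoming arcs, followed by one arc and a binary tree distributing its outgoing arcs. This preserves $\nu$.

Every node now has (indegree, outdegree) equal to $(1,2)$ or $(2,1)$. At each node, call the arc that is alone in its direction the *stem*, and the other two arcs the *branches*. Every cycle through a node uses its stem, so arc-disjoint cycles are vertex-disjoint. Let $p$ be the number of nodes, which we may assume is positive. There are $3p/2$ arcs.

*Construction.* Put $s=3p+3$. Let $X$ be a disjoint union of $s\times s$ grids, one for each node. In each grid, mark the cell $(1,1)$ for the stem and the cells $(1,2)$, $(2,1)$ for the two branches. Let $P_1$ consist of all rows and $P_2$ of all columns. Let $P_3$ pair the two cells marked for each arc and leave all other cells as singletons.

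We have $SoD(P)=\sum_i|P_i|-g(P)$, where
$$g(P)=2\sum_{i=1}^3|P\vee P_i|-3|P|.$$
It suffices to prove that
$$\max g=p(s-1)+2\nu.\tag{10}$$

*Lower bound.* A *state* $\Sigma$ is a partition that divides each grid either into its rows or into its columns. It links the stem of each node to one branch. Choose $\Sigma$ to follow $\nu$ disjoint cycles.

Consider the multigraph whose vertices are the clusters of $\Sigma$ and whose edges are the pairs of $P_3$. It has $ps$ vertices, $3p/2$ edges and at least $\nu$ disjoint cycles. Thus $|\Sigma\vee P_3|\ge ps-3p/2+\nu$. Since $|\Sigma\vee P_1|+|\Sigma\vee P_2|=p(s+1)$, we get $g(\Sigma)\ge p(s-1)+2\nu$.

*Every median is coarser than a state.* Let $P$ be a median and put $A_i=P\vee P_i$. Since $|A_3|\le|P|$ and $|A_1\wedge A_2|\le|P|$,
$$g(P)\le2|A_1|+2|A_2|-|A_1\wedge A_2|.\tag{11}$$
Order the grids, and charge each cluster of $A_1$, $A_2$ and $A_1\wedge A_2$ to the first grid it meets.

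Suppose a grid meets $a\le s$ clusters of $A_1$ and $b\le s$ clusters of $A_2$, of which $a'$ and $b'$ are charged to it. Rows meet columns, so all $ab$ pairwise intersections meet the grid. At least $a'b+ab'-a'b'$ of them are charged to it. The contribution of the grid to (11) is therefore at most
$$2a'+2b'-a'b-ab'+a'b'.$$
This is affine in each of $a'\in[0,a]$ and $b'\in[0,b]$. It is bounded by the largest of its corner values,
$$0,\qquad a(2-b),\qquad b(2-a),\qquad4-(a-2)(b-2).$$
So the contribution is always at most $s+2$, and it is at most 4 when $a,b\ge2$.

If some grid had $a,b\ge2$, then $g(P)\le(p-1)(s+2)+4=p(s-1)-1$, contrary to the lower bound. Hence each grid has $a=1$ or $b=1$. If $b=1$, the cells of each row are together in both $A_1$ and $A_2$. By Proposition 2(i), they are together in $P$. If $a=1$, the same holds for columns. Thus $\Sigma\preceq P$ for some state $\Sigma$.

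*Upper bound.* Put $J=A_1\vee A_2$. Its clusters are unions of grids. Since $V(A_1)+V(A_2)\subseteq V(P)$, we have $|A_1|+|A_2|\le|P|+|J|$. Together with $P\preceq J\wedge A_3$, this gives
$$g(P)\le2|J|+2|A_3|-|J\wedge A_3|.$$

Call a cluster of $A_3$ *active* if it contains a marked cell, and let $\tau$ be the number of active clusters. Since $\Sigma\preceq A_3$, there are at most $p(s-2)$ inactive clusters. Each contains at least one cluster of $J\wedge A_3$. For $C\in J$, let $\tau_C\ge1$ count the active clusters meeting $C$. Then
$$g(P)\le p(s-2)+2\tau+\sum_{C\in J}(2-\tau_C).$$

Call a branch cell *loose* if $A_3$ separates it from the stem cell of its grid. Since $\Sigma\preceq A_3$, each grid has at most one loose cell. Let $\lambda$ be the total number of loose cells. A positive term of the last sum equals 1, and its cluster $C$ contains a grid with no loose cell. So the sum is at most $p-\lambda$, and
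$$g(P)\le p(s-1)+\sum_{F\text{ active}}(2-\lambda_F),\tag{12}$$
where $\lambda_F$ counts the loose cells in $F$.

The two cells of an arc lie in one active cluster, so the active clusters partition the arcs into nonempty classes. If the cell at the head of an arc is not loose, some arc leaving that head belongs to the same class. The symmetric statement holds for tails.

If $\lambda_F\le1$, the class of $F$ has no loose head or no loose tail. We can then walk forwards or backwards inside it indefinitely, so it contains a directed cycle. Cycles from different classes are arc-disjoint, hence vertex-disjoint. At most $\nu$ terms of the sum in (12) are therefore positive, and each is at most 2. This proves (10). □

The average lattice distance is at most $n$. So, unless P = NP, the dependence on $k$ in Corollary 1 cannot be made polynomial, even when only one median is required.

## 5 Conclusions

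For the lattice metric, and hence for every m-atomic metric, the majority space can be pruned to a size that depends only on the average distance $k$ from a median to the ensemble. The bound $k^{(2+o(1))k}$ has the optimal constant in the exponent, and the reduced space can be listed within the same bound times a polynomial. The measures $\delta_q$ give the same guarantee for every rational quota, including the quotas $2/3$ and $3/4$ suggested in [1].

The results have three limitations. They do not cover general m-atomic measures that are not metrics. The size bound is useful mainly when $k$ is small compared with $n$, although the new space never exceeds the quota space. Finally, the polynomial inherited from Fact 1 is large, and we make no claim about practical running time.

Two questions remain open. One is whether the gap of $(\log k)^{O(k)}$ between Theorem 1 and Proposition 8 can be closed. The other is whether a single median can be found in time $2^{O(k)}(nm)^{O(1)}$.

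## References

1. Vega-Pons, S., Avesani, P.: Clustering ensemble on reduced search spaces (2013)
2. Wu, O., Hu, W., Maybank, S.J., Zhu, M., Li, B.: Efficient clustering aggregation based on data fragments. IEEE Trans. Syst. Man Cybern. B **42**(3) (2012) 913–926
3. Leclerc, B.: Medians and majorities in semimodular lattices. SIAM J. Discrete Math. **3** (1990) 266–276
4. Czédli, G., Powers, R.C., White, J.M.: Medians are below joins in semimodular lattices of breadth 2. arXiv:1911.02124 (2019)
5. Wakabayashi, Y.: Aggregation of Binary Relations: Algorithmic and Polyhedral Investigations. PhD thesis, Universität Augsburg (1986)
6. Betzler, N., Guo, J., Komusiewicz, C., Niedermeier, R.: Average parameterization and partial kernelization for computing medians. J. Comput. Syst. Sci. **77** (2011) 774–789
7. Dörnfelder, M., Guo, J., Komusiewicz, C., Weller, M.: On the parameterized complexity of consensus clustering. Theor. Comput. Sci. **542** (2014) 71–82
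8. Barthélemy, J.P.: Trois propriétés des médianes dans un treillis modulaire. Math. Sci. Hum. **75** (1981) 83–91
9. Zanetti, J.P.P., Biller, P., Meidanis, J.: On the matrix median problem. arXiv:1307.7840 (2013)
10. Nemhauser, G.L., Trotter, L.E.: Vertex packings: structural properties and algorithms. Math. Program. **8** (1975) 232–248
11. Ivanyos, G., Qiao, Y., Subrahmanyam, K.V.: Constructive non-commutative rank computation is in deterministic polynomial time. Comput. Complexity **27** (2018) 561–593. arXiv:1512.03531
12. Hamada, M., Hirai, H.: Computing the nc-rank via discrete convex optimization on CAT(0) spaces. arXiv:2012.13651 (2020)
13. Huszar, A.: Non-commutative rank and stability of quiver representations. arXiv preprint (2021)
14. Krivelevich, M., Nutov, Z., Salavatipour, M.R., Verstraete, J., Yuster, R.: Approximation algorithms and hardness results for cycle packing problems. ACM Trans. Algorithms **3**(4) (2007)
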